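\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,geometry}
\usepackage[noend]{algorithmic}
\usepackage[round]{natbib}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}

\begin{document}
\title{Correlated Replay: A Clopper--Pearson Interval\\ for Data with History-dependent Dropout}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Subjects move through a sequence of states toward a binary outcome, and some stop being observed on the way, at unknown rates that depend on their history. The goal is to bound the probability of success in the absence of dropout. The g-formula for a treatment regime and the cumulative incidence under competing risks are both of this form. The usual intervals for these quantities are asymptotic, while finite-sample ones either need the dropout probabilities or remain too wide in large samples. We give a polynomial-time interval in which one shared integer perturbs all the estimated transitions together. It has guaranteed coverage at every sample size, equals the Clopper--Pearson interval when nobody drops out, and asymptotically attains the efficiency bound.
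\end{abstract}

\section{Introduction}

A user leaves a recommendation list before reaching its end. A patient is lost to follow-up before either relapse or death. A participant in an observational study departs from the treatment regime under evaluation. In each case we want the probability of an outcome had everybody stayed, and the chance of leaving depends on what has happened so far. Discarding the incomplete records is therefore biased. Reweighting the complete records corrects the bias, but the weights must be estimated, often from very few subjects.

We study the following setting. Each of $n$ subjects walks down a finite tree whose nodes are the possible histories. At any node, one of three things happens:
\begin{enumerate}
\item The node is a leaf, and we observe a success or a failure.
\item The subject moves to a child drawn from an unknown distribution, and we observe the move.
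\item The subject drops out, and we observe nothing further.
\end{enumerate}
Without the third possibility, the interval of \citet{cp} is valid for every $n$ and asymptotically efficient. The problem we settle is whether it has an extension with both properties when the dropout mechanism is unknown.

One could build an exact region at every node and combine the regions by a union bound. The result is valid but inefficient, and it deteriorates as the tree grows. One could instead sample each transition independently from a Beta or Dirichlet distribution. Coverage is then hard to analyze, because the target is nonlinear in the transitions and the sample size at a node depends on the outcomes above it.

\citet{wt} meet a similar difficulty in their study of Thompson sampling with user abandonment. Following \citet{agrawal}, they replace independent Beta samples by a single shared variable that moves all parameters up or down together. A monotonicity property and a Lipschitz property then reduce the analysis to one dimension. Our confidence limits have a similar structure. Our shared variable is an integer, the number of successful or unsuccessful paths removed from the data. We call the procedure \emph{Correlated Replay Limits} (CRL).

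We make three contributions. First, we define CRL and compute it in polynomial time, with no tuning parameter and no randomization (Section~\ref{sec:alg}). Second, we prove that each limit errs with probability at most $\alpha$ for every tree, every $n$ and every dropout mechanism in the model. No positivity assumption is needed. We also bound the width without reference to the size or depth of the tree (Section~\ref{sec:analysis}). Third, we prove that CRL agrees to first order with the efficient Wald interval, even on trees that grow with $n$ (Section~\ref{sec:wald}). To our knowledge, no earlier interval for the g-formula or the cumulative incidence has these properties.

\section{Literature Review}

\subsection{Censored data problem}
Cumulative incidence is estimated by the method of \citet{aj}, and the outcome of a treatment regime by the g-formula of \citet{robins}. Large-sample theory under history-dependent dropout is well developed \citep{rrz}. Likelihood ratio intervals \citep{tg,blanche} improve on the normal approximation but still rest on asymptotics. Their single Lagrange multiplier is an early instance of one scalar moving all hazards together.

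Closest to our aim is the beta product procedure of \citet{fbp}, which also has a fiducial derivation \citep{ch}. It reduces to Clopper--Pearson without censoring, and \citet{fmg} describe its coverage under independent censoring as supported by simulation. It concerns a survival probability in a homogeneous sample, with no competing events and no covariates that affect censoring. Our subject is the branching case, which includes both.

\subsection{Off-policy evaluation problem}
Departing from a target policy is a form of dropout. The finite-sample bounds of \citet{hcope} use importance weights, so the logging policy must be known. When it is unknown, \citet{dai} obtain asymptotically calibrated intervals and \citet{feng} obtain finite-sample intervals from concentration inequalities. Neither gives a single interval with both guaranteed coverage and the efficient width. We borrow from \citet{mandel} the device of replaying logged transitions from shuffled queues.

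\subsection{Exact mean estimation problem}
For a fully observed bounded sample, \citet{rw} obtain validity together with efficiency by correcting the normal approximation. \citet{vt} recently proved Gaffke's test valid, and \citet{ming} showed that the resulting interval is efficient. \citet{zd} prove validity of mean tests through leave-one-out certificates, and \citet{loo} builds leave-one-out bets from a pair of integrals. Without dropout, our Lemma~\ref{lem:point} is a certificate of this general kind. These results start from observations whose means equal the target. Estimated weights do not supply such observations, and Lemmas~\ref{lem:withdraw} and~\ref{lem:mean} take their place.

\section{Model}

Fix a finite tree with root $o$ and depth $H\ge1$, each leaf of which is labelled \emph{success} or \emph{failure}. Write $v\prec u$ if $v$ is a strict ancestor of $u$. Every internal node has an unknown distribution on its children. A node encodes a whole history, so this is not a Markov assumption. Let $\mu_v$ be the probability that a path started at $v$ ends in success. The target is $\mu=\mu_o$.

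Subjects $1,\dots,n$ follow independent paths from the root. Subject $i$ also has a set $C_i$ of internal nodes at which it would drop out. We assume only that $(C_1,\dots,C_n)$ is independent of the paths. The sets may be dependent and need not be identically distributed. The \emph{record} $e_i$ is the first node of the path of $i$ that is a leaf or lies in $C_i$. We observe $D=(e_1,\dots,e_n)$. Three instances follow.

\textbf{Treatment regimes.} Nodes are discrete covariate histories, and a subject drops out on departing from a given deterministic regime. Under sequential randomization this happens at $v$ with an unknown probability depending on $v$. Tossing one coin for each subject and node produces the sets $C_i$, and $\mu$ is the g-formula. Depth two gives a stratified mean with outcomes missing at random.

\textbf{Competing risks.} Success is an event of a given cause by time $t$. Censoring is independent of the event and its cause, possibly only within finitely many baseline strata. Give each subject a potential censoring time for each stratum and condition on these times. They cut $[0,t]$ into finitely many intervals, which gives a finite tree. Continuous event times are therefore covered.

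\textbf{Recommendation with fatigue.} Nodes are browsing histories along a fixed list, and $C_i$ describes the patience of user $i$. Then $\mu$ is the probability that a user who never tires selects an item from a given set.

\medskip
Let $m_v$ count the records equal to or below $v$. For internal $v$, let $R_v=\{i:v\prec e_i\}$ be the set of subjects who \emph{pass} $v$, and let $n_v=|R_v|$. Thus $n_v$ is the sum of $m_u$ over the children $u$ of $v$. A subject is \emph{complete} if its record is a leaf. Let $S$ and $F$ be the sets of observed successes and failures. For complete $i$, define
\begin{equation}\label{eq:weights}
\omega_i=\frac1n\prod_{v\prec e_i}\frac{m_v}{n_v},\qquad
\hat\mu=\sum_{i\in S}\omega_i,\qquad
w=\max_{i\in S\cup F}\omega_i,\qquad
\lambda=1-\sum_{i\in S\cup F}\omega_i ,
\end{equation}
with $w=0$ if nobody is complete. Here $\hat\mu$ is the plug-in g-formula, or the Aalen--Johansen estimator. The quantity $\lambda$ is the estimated mass of the histories beyond which nobody was observed.

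We use two modifications of the data. In $D^{-i}$, subject $i$ is deleted. In $D^{v,i}$, defined for $i\in R_v$, subject $i$ is \emph{withdrawn at $v$}: its record is replaced by $v$.

\section{Algorithm}\label{sec:alg}

CRL is built from two sequences of combinatorial probabilities. We define and compute them first, and then explain how they replace independent sampling.

\subsection{The combinatorial problem}
Order the subjects uniformly at random. The \emph{queue} of an internal node $v$ lists, in this order, the children to which the members of $R_v$ moved. In a \emph{replay}, tokens are sent from the root one after another. The $j$th token to reach $v$ follows the $j$th entry of its queue, and is \emph{lost at $v$} if there is no such entry. A token \emph{succeeds} if it reaches a success leaf.

\begin{lemma}\label{lem:queues}
Given $D$, the queues are independent, and each is a uniformly random arrangement of its entries. The relative order of $R_v$ is independent of the queues outside the subtree rooted at $v$.
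\end{lemma}

In particular, the first token reaches the leaf $e_i$ with probability $m_{e_i}\omega_i$. For $k\ge0$ and a leaf $\ell$, define the following probabilities over the random order:
\begin{align*}
a_k(D)&=P(\text{the first $k$ tokens all succeed}),\\
b_k(D)&=P(\text{none of the first $k$ tokens succeeds}),\\
b_k(D;\ell)&=P(\text{none of them succeeds, and none is lost at any $v\prec\ell$}).
\end{align*}
These depend only on the multiset of non-root records, and $a_1(D)=\hat\mu$.

To compute $a_k(D)$ or $b_k(D;\ell)$, let $f_k(v)$ be the same probability for $k$ tokens started at $v$. At a leaf that tokens are allowed to reach, $f_k=1$. At any other leaf, $f_k=\ind\{k=0\}$. At an internal node with children $u$, Lemma~\ref{lem:queues} gives
\begin{equation}\label{eq:rec}
\binom{n_v}{k}f_k(v)=\sum_{\sum_u k_u=k}\ \prod_u\binom{m_u}{k_u}f_{k_u}(u),\qquad 0\le k\le n_v .
\end{equation}

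\begin{lemma}\label{lem:lc}
For $k>n_v$ we have $f_k(v)=0$, with one exception: for the sequence $b_k(D;\ell)$, if $v\not\prec\ell$ and no observed success lies below $v$, then $f_k(v)=1$ for all $k$. Each sequence $f_k=f_k(o)$ can be computed in $O(n^2+nH)$ arithmetic operations. It is nonincreasing and log-concave. Hence $f_k\le f_1^k$, and if $f_1>0$ then
\begin{equation}\label{eq:lc}
f_k\le f_1^k\,(f_2/f_1^2)^{\binom k2}.
\end{equation}
\end{lemma}

\subsection{Precursor to CRL: independent Dirichlet samples}
A natural first procedure draws the transition probabilities of each node from a Dirichlet distribution based on its counts. It evaluates the success probability of the sampled tree and reports quantiles. This is the analogue of the beta product procedure and of the first algorithm of \citet{wt}. It has one source of randomness per node, and we make no claim about its coverage.

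\subsection{CRL: Correlated Replay Limits}
We instead perturb the whole tree with one integer. The ratio $a_{k+1}/a_k$ is the average plug-in estimate after $k$ successful paths have been removed, and such a removal cannot raise the estimate at any node. The sequence $b_k$ describes the opposite perturbation. For a candidate value $\theta\in(0,1)$, we total the two directions:
\[
A(D)=\sum_{k\ge0}\frac{a_k(D)}{\theta^{k+1}},\qquad
B(D)=\sum_{k\ge0}\frac{b_k(D)}{(1-\theta)^{k+1}},\qquad
B(D;\ell)=\sum_{k\ge0}\frac{b_k(D;\ell)}{(1-\theta)^{k+1}} .
\]
The first and third sums are finite. For $i\in S$, put $A_i=A(D^{-i})$ and $B_i=B(D^{-i};e_i)$. Define
\begin{equation}\label{eq:p}
p(\theta)=\max_{i\in S}\frac{B_i}{A_i+B_i},
\end{equation}
with $p(\theta)=1$ if $S$ is empty. If $S$ is nonempty, $p$ increases continuously and strictly from $0$ to $1$. Indeed, $A_i$ decreases from $\infty$ to a finite limit, and $B_i$ increases from a finite limit to $\infty$.

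\begin{algorithm}[ht]
\caption{CRL at one-sided level $\alpha\in(0,1)$}
\begin{algorithmic}
\STATE (a) \emph{Replay probabilities:} for each $i\in S$, compute $a_k(D^{-i})$ and $b_k(D^{-i};e_i)$ for $0\le k<n$ from (\ref{eq:rec}).
\STATE (b) \emph{Lower limit:} if $S$ is empty, set $L=0$. Otherwise solve $p(L)=\alpha$ by bisection.
\STATE (c) \emph{Upper limit:} exchange the labels success and failure, repeat (a) and (b) to get $L'$, and set $U=1-L'$.
\end{algorithmic}
\end{algorithm}

Step (a) takes $O(n^2(n+H))$ operations, and each evaluation of $p$ takes $O(n^2)$. Only visited nodes are used.

\section{Coverage Analysis for CRL}\label{sec:analysis}

\begin{theorem}[\textbf{Main Result}]\label{thm:main}
For every tree, every $n\ge1$ and every $\alpha\in(0,1)$:
\begin{enumerate}
\item[(a)] Under all transition probabilities and all laws of $(C_1,\dots,C_n)$,
\[P(L>\mu)\le\alpha\qquad\text{and}\qquad P(U<\mu)\le\alpha .\]
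\item[(b)] If nobody drops out, $L$ and $U$ are the Clopper--Pearson limits.
\item[(c)] For every data set,
\[
L\ge\hat\mu-w-2\sqrt{w\hat\mu\log(1/\alpha)},\qquad
U\le\hat\mu+\lambda+w+2\sqrt{w(1-\hat\mu)\log(1/\alpha)} .
\]
\end{enumerate}
\end{theorem}

\textbf{Proof Sketch:} We outline part (a); the appendices give all details. Define the potentials
\[
\Psi(D)=\min\{\alpha A(D),(1-\alpha)B(D)\},\qquad
\Psi(D;\ell)=\min\{\alpha A(D),(1-\alpha)B(D;\ell)\}.
\]
Both are finite, and $\Psi(D;\ell)\le\Psi(D)$. Let
\[
\Delta(D)=\sum_{i\in S}\omega_i\Psi(D^{-i};e_i)-\theta\,\Psi(D),
\]
and split the excess rejection probability into two terms:
\begin{equation}\label{eq:split}
P(p(\theta)\le\alpha)-\alpha=\E\big[\ind\{p(\theta)\le\alpha\}-\alpha-\Delta(D)\big]+\E[\Delta(D)] .
\end{equation}
The first integrand is nonpositive on every data set. The second term is nonpositive at $\theta=\mu$.

\textbf{Key Lemmas:} Removing a success, chosen according to the weights, shifts the shared integer by one.

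\begin{lemma}[Shift]\label{lem:shift}
For every $k\ge0$,
\[
\sum_{i\in S}\omega_i\,a_k(D^{-i})=a_{k+1}(D),\qquad
\sum_{i\in S}\omega_i\,b_k(D^{-i};e_i)=b_k(D)-b_{k+1}(D).
\]
\end{lemma}

The next lemma plays the role of the two structural properties used by \citet{wt}.

\begin{lemma}\label{lem:mono}
1. (Monotonicity) If $i\in S$, then $a_k(D^{-i})\le a_k(D)$ and $b_k(D^{-i};e_i)\ge b_k(D)$ for all $k$.

2. (Lipschitz) Deleting any $j$ successes lowers $\hat\mu$ by at most $jw$.
\end{lemma}

Withdrawing a random subject at a node does not increase the replay probabilities on average.

\begin{lemma}[Withdrawal]\label{lem:withdraw}
Let $n_v\ge1$. For $i\in R_v$, let $\tilde b_{k,i}$ be $b_k(D^{v,i};e_i)$ if $i\in S$, and $b_k(D^{v,i})$ otherwise. Then
\[
\frac1{n_v}\sum_{i\in R_v}a_k(D^{v,i})\le a_k(D),\qquad
\frac1{n_v}\sum_{i\in R_v}\tilde b_{k,i}=b_k(D).
\]
\end{lemma}

\noindent\textbf{Bounding the first term:} By Lemma~\ref{lem:shift}, the sums in $\Delta$ telescope. They give $-\alpha$ when every minimum is attained by its first argument, and $1-\alpha$ when every minimum is attained by its second. Monotonicity controls the mixed cases.

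\begin{lemma}\label{lem:point}
For every $D$ and $\theta\in(0,1)$, we have $\Delta(D)\ge\ind\{p(\theta)\le\alpha\}-\alpha$.
\end{lemma}

\noindent\textbf{Bounding the second term:} We follow a random subject and, whenever it drops out, continue with a random subject who has the same history. This is a tree version of the redistribution scheme of \citet{efron}. Each subject is withdrawn from the data when we start to follow it, so its future is independent of what remains. By Lemma~\ref{lem:withdraw} and the concavity of the minimum, these withdrawals can only lower the expected potential.

\begin{lemma}\label{lem:mean}
We have $\E\sum_{i\in S}\omega_i\Psi(D^{-i};e_i)\le\mu\,\E\Psi(D)$.
\end{lemma}

\section{Comparison with the Wald interval}\label{sec:wald}

We now show that the guarantee costs nothing to first order. Let
\[
\nu=\min\{n_v: v\text{ internal},\ m_v>n_v\}
\]
be the smallest number of subjects who continue from a node where somebody dropped out, with $\min\emptyset=\infty$. Let $s^2=a_1(D)^2-a_2(D)$.

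This is a variance estimate of Greenwood's type. Let $\hat d_v$ be the product of the empirical transition probabilities from $o$ to $v$. Let $\hat d'_v$ be the same product with every numerator and denominator reduced by one. Let $\hat\mu_v$ be the plug-in estimate of $\mu_v$, and put $\hat V_v=\sum_u(m_u/n_v)(\hat\mu_u-\hat\mu_v)^2$, summed over the children of $v$. When $\nu\ge2$ and $n\ge2$,
\begin{equation}\label{eq:greenwood}
s^2=\sum_{v:\,n_v\ge2}\hat d_v\hat d'_v\,\frac{\hat V_v}{n_v-1}.
\end{equation}

\begin{theorem}\label{thm:eff}
Fix $\alpha$, and let $z_\alpha$ be the $1-\alpha$ quantile of the standard normal law. Consider any sequence of data sets, on trees that may vary, such that $n\to\infty$, $\nu\to\infty$, $nw$ is bounded, and $\hat\mu$ is bounded away from $0$ and $1$. Then $s$ has order $n^{-1/2}$, and
\[
L=\hat\mu-z_\alpha s+o(n^{-1/2}),\qquad U=\hat\mu+z_\alpha s+o(n^{-1/2}).
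\]
\end{theorem}

The theorem is deterministic. To apply it, fix the tree, let the $C_i$ be i.i.d., and suppose $0<\mu<1$. Let $d_v$ be the probability that a full path visits $v$. Let $g_v$ be the probability that $C_i$ contains neither $v$ nor an ancestor of $v$, and assume $g_v>0$ whenever $d_v>0$. Since $n_v/n\to d_vg_v$, the hypotheses hold almost surely, and (\ref{eq:greenwood}) gives
\[
ns^2\to\sigma^2=\sum_{v\text{ internal},\ d_v>0}\frac{d_v}{g_v}\,V_v ,
\]
where $V_v$ is the variance of $\mu_u$ for a random child $u$ of $v$. The records are multinomial, $\hat\mu$ is the maximum likelihood estimator, and $\sigma^2$ is its asymptotic variance. Thus $\sigma^2$ is the efficiency bound, $\sqrt n\,(U-L)\to2z_\alpha\sigma$, and each error probability tends to $\alpha$.

The hypotheses also hold almost surely for competing risks in continuous time with i.i.d.\ subjects and $0<\mu<1$, provided that in each stratum a positive fraction remains event-free and uncensored at $t$. If $x$ is the smallest such count over the strata, then $\nu\ge x$. These subjects carry the largest weight in their stratum, so also $w\le1/x$.

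\section{Example}

We report no simulations, but a small case can be worked by hand. Six subjects fall into two strata. The first has two successes and two dropouts, and the second has two failures. Then $\hat\mu=2/3$. Deleting either success gives $(a_k)=(1,\frac35,0,\dots)$ and $(b_k)=(1,\frac25,\frac1{10},0,\dots)$. At $\alpha=0.05$, the limit $L$ solves
\[
\frac1\theta+\frac{3}{5\theta^2}=19\left(\frac1{1-\theta}+\frac{2}{5(1-\theta)^2}+\frac1{10(1-\theta)^3}\right),
\]
so $L\approx0.145$. Counting the dropouts as failures is also valid, but gives only $0.063$. The Wald limit is $0.320$. It exceeds even the Clopper--Pearson limit $0.271$ that we would have if both missing outcomes had been observed to be successes.

\section{Conclusion}

Letting one shared integer perturb every transition extends the Clopper--Pearson interval to data with unknown, history-dependent dropout. The extension is valid at every sample size, computable in polynomial time and asymptotically efficient. Our results concern one binary outcome and discrete histories. An outcome in $[0,1]$ can be handled by a final coin toss, and a difference between two regimes by a union bound, but both reductions generally lose efficiency. Efficient versions for these targets remain open, as does the case of Markov models in which different histories merge.

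\section*{Appendix A: Proofs of Lemmas}

In a replay with $k$ tokens, let $k_v$ be the number that reach $v$. We use one observation repeatedly.

\emph{Saturation.} If $k_v\ge n_v$, then $k_u=m_u$ for every $u\succ v$. Indeed, the whole queue of $v$ is read, so each child $u$ receives $m_u$ tokens. Since $m_u\ge n_u$ for internal $u$, the argument repeats.

\medskip
\noindent\textbf{Proof of Lemma \ref{lem:queues}:}
Permute the members of $R_v$ among the positions they occupy. No queue outside the subtree rooted at $v$ changes: these subjects contribute identical entries at each ancestor of $v$, and no entries at the other outside nodes. So their relative order is uniform given the outside queues. Now list the nodes with ancestors before descendants. Each queue is uniform given all the earlier ones. \qed

\medskip
\noindent\textbf{Proof of Lemma \ref{lem:lc}:}
If $k>n_v$, a token is lost at $v$. This rules out the event defining $a_k$, and also the event defining $b_k(D;\ell)$ when $v\prec\ell$. If $v\not\prec\ell$, the latter event asks only that no token succeed. That is certain if no observed success lies below $v$, and impossible otherwise by saturation.

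Convolve the nonempty children in (\ref{eq:rec}) one at a time. The cost at $v$ is of order $n_v$ plus the number of pairs of subjects who move from $v$ to different children. Each pair separates at most once, so the total is $O(n^2+nH)$.

The events shrink as tokens are added, so $f_k(v)$ is nonincreasing and has no internal zeros. We use the theorem of \citet{liggett}: if $(x_k/\binom mk)_{k=0}^m$ and $(y_k/\binom{m'}k)_{k=0}^{m'}$ are nonnegative and log-concave without internal zeros, then so is $((x*y)_k/\binom{m+m'}k)_{k=0}^{m+m'}$. The sequences at the leaves are log-concave. By (\ref{eq:rec}) and induction, $f_k(v)$ is log-concave on $0\le k\le n_v$. Beyond that range it vanishes, unless it is identically one. Hence the ratios $f_{k+1}/f_k$ are nonincreasing, and since $f_0=1$ we get $f_k\le f_1^k$.

The bound (\ref{eq:lc}) needs more than log-concavity. Call a nonnegative sequence \emph{rapid} if $f_0=1$, $f_2\le f_1^2$, and either $f_k=0$ for all $k\ge1$, or $f_1>0$ and (\ref{eq:lc}) holds for all $k$. We do not prove that our sequences are rapid, and \emph{we do not use (\ref{eq:lc}) as an exact inequality}. It is to be read in the following asymptotic sense, which is all that Theorem~\ref{thm:eff} requires and which is proved in Step~2 of Appendix~B: under the hypotheses of that theorem, the two sides of (\ref{eq:lc}) have ratio $1+o(1)$ for $k=O(\sqrt n)$. Theorem~\ref{thm:main} uses only $f_k\le f_1^k$. \qed

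\medskip
\noindent\textbf{Proof of Lemma \ref{lem:shift}:}
Let $i\in S$ and $\ell=e_i$. The first token reaches $\ell$ with probability $m_\ell\omega_i$. Given this event, the unread queues are those of a replay on $D^{-i}$. Summing over $\ell$ proves the first identity.

For the second, $b_k(D)-b_{k+1}(D)$ is the probability that token $k+1$ is the first to succeed. Suppose that it is, and that it reaches $\ell$. Then no earlier token was lost at an ancestor of $\ell$. At each such ancestor, move the entry read by token $k+1$ to the front of the queue. In the new replay the first token reaches $\ell$, and the next $k$ tokens follow the paths of the original first $k$. None of them succeeds or is lost at an ancestor of $\ell$.

This map is a bijection onto the arrangements with these properties. Its inverse moves each front entry to just behind the entries read by the next $k$ tokens. All arrangements are equally likely, so the event has probability $m_\ell\omega_i\,b_k(D^{-i};\ell)$. Sum over $\ell$. \qed

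\medskip
\noindent\textbf{Proof of Lemma \ref{lem:mono}:}

\emph{Part 1.} Run $k$ tokens on $D$ and on $D^{-i}$, with the same order of the other subjects. Say that $i$ is \emph{used} at $v\prec e_i$ if it is among the first $k_v$ members of $R_v$ in the replay on $D$.

If $i$ is never used, the two replays coincide. Moreover $k_v\le n_v-1$ for all $v\prec e_i$, so the replay on $D^{-i}$ loses no token at these nodes.

Otherwise, let $u$ be the first node where $i$ is used. The two replays have the same counts except strictly below $u$. At $u$, the replay on $D$ reads the entry of $i$ and those of the first $k_u-1$ other members of $R_u$, or all of them if there are fewer. Let $u'$ be the next node on the path of $i$. Then $i$ is among the first $k_{u'}$ subjects who reach $u'$, so it is used at $u'$ if $u'$ is internal. By induction, the counts below $u$ in the replay on $D$ are those of one token following $i$ to success, together with a replay on $D^{-i}$ of $k_u-1$ tokens started at $u$.

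In both cases, if all tokens succeed on $D^{-i}$, then all succeed on $D$. If none succeeds on $D$, we are in the first case, and the event defining $b_k(D^{-i};e_i)$ occurs.

\emph{Part 2.} Deleting a complete subject replaces $1/n$ in (\ref{eq:weights}) by $1/(n-1)$. It also replaces some factors $m_v/n_v$ by $(m_v-1)/(n_v-1)\ge m_v/n_v$. So no remaining weight decreases. After $j$ deletions the remaining successes therefore carry at least their original weight, which is at least $\hat\mu-jw$. \qed

\medskip
\noindent\textbf{Proof of Lemma \ref{lem:withdraw}:}
The last member of $R_v$ in the random order is uniform on $R_v$. Condition on its being $i$, and let $J=\{u:v\preceq u\prec e_i\}$. Deleting the last entry of each queue in $J$ gives queues for $D^{v,i}$. By Lemma~\ref{lem:queues}, they have the law of an unconditioned replay on $D^{v,i}$. Run $k$ tokens on both sets of queues.

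If the replay on $D^{v,i}$ loses no token in $J$, the deleted entries are never read and the replays coincide. Otherwise, let $u$ be the first node of $J$ with a loss. Both replays saturate below $u$, and their counts agree elsewhere. In either case, the number of successful tokens on $D$ equals the number on $D^{v,i}$ plus
\[
\ind\{i\in S\text{ and the replay on }D^{v,i}\text{ loses a token in }J\}.
\]
A loss at a strict ancestor of $v$ forces $k_v=m_v$ by saturation, and hence a loss at $v$ in $D^{v,i}$. So a loss in $J$ is the same event as a loss at some ancestor of $e_i$.

It follows that, given $i$, all tokens succeed on $D$ with probability at least $a_k(D^{v,i})$, and none succeeds with probability exactly $\tilde b_{k,i}$. Average over $i$. \qed

\medskip
\noindent\textbf{Proof of Lemma \ref{lem:point}:}
Write $A=A(D)$ and $B=B(D)$. If $S$ is empty, then $A=1/\theta$, $B=\infty$ and $p(\theta)=1$, so both sides equal $-\alpha$.

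Otherwise $b_k(D)=0$ for $k\ge n_o$ by saturation, and $B$ is finite. Lemma~\ref{lem:shift} gives
\begin{equation}\label{eq:tele}
\sum_{i\in S}\omega_iA_i=\theta A-1,\qquad
\sum_{i\in S}\omega_iB_i=B-\big((1-\theta)B-1\big)=\theta B+1 .
\end{equation}
Let $\rho=B/(A+B)$ and $\rho_i=B_i/(A_i+B_i)$. Lemma~\ref{lem:mono} gives $\rho\le\rho_i\le p(\theta)$.

If $\alpha<\rho$, every minimum in $\Delta$ is attained by its first argument. Then $\Delta=-\alpha$ by (\ref{eq:tele}), and $p(\theta)>\alpha$.

If $\alpha\ge\rho$, then $\Psi(D)=(1-\alpha)B$, and (\ref{eq:tele}) gives
\[
\Delta=1-\alpha-h(\alpha),\qquad h(\beta)=\sum_{i\in S}\omega_i\big((1-\beta)B_i-\beta A_i\big)^+ .
\]
The function $h$ is nonincreasing and vanishes for $\beta\ge p(\theta)$. At $\beta=\rho$ every bracket is nonnegative, so
\[
h(\rho)=(1-\rho)(\theta B+1)-\rho(\theta A-1)=1 .
\]
Hence $h(\alpha)\le\ind\{p(\theta)>\alpha\}$, which proves the claim. \qed

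\medskip
\noindent\textbf{Proof of Lemma \ref{lem:mean}:}
Condition on $C_1,\dots,C_n$. For internal $v$, define $T_v$ recursively from the bottom of the tree. Put $T_v(D)=0$ if $R_v$ is empty, and otherwise
\[
T_v(D)=\frac1{n_v}\sum_{i\in R_v}
\begin{cases}
\Psi(D^{v,i};e_i)&\text{if } i\in S,\\
0&\text{if } i\in F,\\
T_{e_i}(D^{v,i})&\text{if $e_i$ is internal.}
\end{cases}
\]

\emph{Step 1: the value at the root.} The recursion describes a relay. We choose a uniform member of $R_v$ as carrier, withdraw it at $v$, and follow it to its record. If the record is internal, we repeat from there.

Start at the root. Whenever the relay passes a node $u$, its carrier is uniform on the original set $R_u$. This follows by induction down the tree: the carrier arrives uniform among the $m_u$ subjects who reach $u$, and is replaced by a uniform member of $R_u$ if it drops out there. So the relay reaches the leaf $\ell=e_i$ with probability $m_\ell\omega_i$.

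When it does, the first carrier has been given the record $o$, and each later carrier has been given the old record of its predecessor. The final multiset of records is thus $D$ with one copy of $\ell$ replaced by $o$. Therefore
\[
T_o(D)=\sum_{i\in S}\omega_i\Psi(D^{-i};e_i).
\]

\emph{Step 2: induction.} Call a random data set \emph{$v$-regular} if two conditions hold. First, $R_v$ and the records of the subjects outside $R_v$ are deterministic. Second, the members of $R_v$ follow independent paths from $v$ under the true transitions, and $i$ stops at the first node below $v$ that is a leaf or lies in $C_i$. The observed data are $o$-regular. It suffices to prove that
\begin{equation}\label{eq:ind}
\E T_v(D)\le\mu_v\,\E\Psi(D)\qquad\text{for every $v$-regular $D$}.
\end{equation}
Assume (\ref{eq:ind}) at all internal $u\succ v$. A $v$-regular data set becomes $u$-regular after conditioning on $R_u$ and on the records outside $R_u$. Hence $\E T_u\le\mu_u\E\Psi$ also holds for $v$-regular data.

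If $R_v$ is empty, (\ref{eq:ind}) is trivial. Otherwise fix $i\in R_v$. The data set $D^{v,i}$ is $v$-regular and independent of $e_i$. Let $\tilde\Psi_i$ be $\Psi(D^{v,i};e_i)$ if $i\in S$, and $\Psi(D^{v,i})$ otherwise. Since $\mu_\ell$ is $1$ at success leaves and $0$ at failure leaves, conditioning on $e_i$ gives
\[
\E T_v(D)\le\frac1{n_v}\sum_{i\in R_v}\E[\mu_{e_i}\tilde\Psi_i].
\]
Write $\tilde\Psi_i=\Psi(D^{v,i})-\delta_i$. Then $\delta_i\ge0$, and $\delta_i=0$ unless $\mu_{e_i}=1$. Also $\E\mu_{e_i}=\mu_v$ by optional stopping. Using independence again,
\[
\E[\mu_{e_i}\tilde\Psi_i]=\mu_v\E\Psi(D^{v,i})-\E\delta_i\le\mu_v\E\tilde\Psi_i .
\]
Finally, an average of minima is at most the minimum of the averages. So Lemma~\ref{lem:withdraw} gives $n_v^{-1}\sum_i\tilde\Psi_i\le\Psi(D)$ for every $D$. This proves (\ref{eq:ind}). \qed

\section*{Appendix B: Proofs of Theorems}

\noindent\textbf{Proof of Theorem \ref{thm:main}:}
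We prove the claims for $L$. Those for $U$ follow by exchanging the labels, which turns $\mu$ into $1-\mu$ and $\hat\mu$ into $1-\hat\mu-\lambda$.

\emph{Part (a).} If $\mu=0$, then $S$ is empty almost surely and $L=0$. The case $\mu=1$ is trivial. Otherwise take $\theta=\mu$. By Lemmas~\ref{lem:point} and~\ref{lem:mean}, both terms of (\ref{eq:split}) are nonpositive. Since $L>\mu$ implies $p(\mu)\le\alpha$, the claim follows.

\emph{Part (b).} Let $x=|S|$. If $x=0$, both lower limits are zero. Otherwise, with no dropout, the $j$th token follows the $j$th subject. Writing $(y)_k$ for the falling factorial, for $0\le k<n$ we get
\[
a_k(D^{-i})=\frac{(x-1)_k}{(n-1)_k},\qquad b_k(D^{-i};e_i)=\frac{(n-x)_k}{(n-1)_k}.
\]
Multiply $A_i$ and $B_i$ by $\binom{n-1}{x-1}\theta^x(1-\theta)^{n-x+1}$. Their $k$th terms become, respectively,
\[
\binom{n-k-1}{n-x}\theta^{x-k-1}(1-\theta)^{n-x+1}
\qquad\text{and}\qquad
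\binom{n-k-1}{x-1}\theta^x(1-\theta)^{n-k-x}.
\]
In Bernoulli$(\theta)$ trials, these are the probabilities that trial $n-k$ is the $(n-x+1)$th failure, and that it is the $x$th success. They sum to $P(\mathrm{Bin}(n,\theta)<x)$ and $P(\mathrm{Bin}(n,\theta)\ge x)$. Hence $p(\theta)=P(\mathrm{Bin}(n,\theta)\ge x)$.

\emph{Part (c).} Let $\delta=2\sqrt{w\hat\mu\log(1/\alpha)}$ and $\theta=\hat\mu-w-\delta$. We may assume $\theta>0$. Fix $i\in S$. By Lemmas~\ref{lem:lc} and~\ref{lem:mono},
\[
b_k(D^{-i};e_i)\le\big(1-a_1(D^{-i})\big)^k\le(1-\hat\mu+w)^k,
\]
so $B_i\le1/\delta$. Let $K=\lceil\delta/(2w)\rceil$. For $1\le j\le K$ we have $\hat\mu-jw\ge\theta+\delta/2$. Iterating the first identity of Lemma~\ref{lem:shift} and using the Lipschitz property gives $a_k(D^{-i})\ge(\theta+\delta/2)^k$ for $k\le K$. Therefore
\[
A_i\ge\frac2\delta\left[\Big(1+\frac{\delta}{2\theta}\Big)^K-1\right].
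\]
Since $\log(1+\delta/(2\theta))\ge\delta/(2\theta+\delta)\ge\delta/(2\hat\mu)$, we obtain
\[
1+\frac{A_i}{B_i}\ge\Big(1+\frac\delta{2\theta}\Big)^K\ge\exp\Big(\frac{\delta^2}{4w\hat\mu}\Big)=\frac1\alpha .
\]
Thus $p(\theta)\le\alpha$, and $L\ge\theta$. \qed

\medskip
\noindent\textbf{Derivation of (\ref{eq:greenwood}):}
If $k\le\min(\nu,n)$, none of the first $k$ tokens is lost, because a node without dropout receives at most $m_v=n_v$ tokens. Let $s_v^2$ be the analogue of $s^2$ for tokens started at $v$. It is zero at the leaves. For $n_v\ge2$, equation (\ref{eq:rec}) with $k=1,2$ gives
\[
s_v^2=\frac{\hat V_v}{n_v-1}+\sum_u\frac{m_u(m_u-1)}{n_v(n_v-1)}\,s_u^2 .
\]
When $\nu\ge2$, an internal child with $n_u\le1$ has $m_u\le1$, so its coefficient vanishes. Iterating from the root gives (\ref{eq:greenwood}).

\medskip
\noindent\textbf{Proof of Theorem \ref{thm:eff}:}
Let $nw\le W$. All error terms below are uniform in the subjects involved.

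\emph{Step 1: pairs of subjects.} For distinct complete $i,j$, put
\[
\Gamma_{ij}=\frac n{n-1}\prod_{v\prec e_i,\ v\prec e_j}\gamma_v,\qquad
\gamma_v=\frac{(m_v-1)n_v}{(n_v-1)m_v}=1+\frac{m_v-n_v}{m_v(n_v-1)} .
\]
The weight of $j$ in $D^{-i}$ is $\omega_j\Gamma_{ij}$. For large $n$ a single token is never lost in $D$ or in $D^{-i}$, so both sets of weights sum to one. Hence
\begin{equation}\label{eq:row}
\sum_{j\in(S\cup F)\setminus\{i\}}\omega_j(\Gamma_{ij}-1)=\omega_i .
\end{equation}
Since $\gamma_v-1\le\log(m_v/n_v)/(\nu-1)$, we have
\[
0\le\log\Gamma_{ij}\le\eta:=\frac1{n-1}+\frac{\log W}{\nu-1}\to0 .
\]
By Lemma~\ref{lem:shift} and (\ref{eq:row}),
\begin{equation}\label{eq:s}
s^2=\sum_{i\in S}\omega_i^2-\sum_{i\ne j\in S}\omega_i\omega_j(\Gamma_{ij}-1)
=\sum_{i\in S,\ j\in F}\omega_i\omega_j(\Gamma_{ij}-1).
\end{equation}
So $\hat\mu(1-\hat\mu)/(n-1)\le s^2\le w$, and $s^2$ is unchanged when the labels are exchanged.

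Deleting a success changes $\hat\mu$ by at most $w$, by Lemma~\ref{lem:mono}. It multiplies each remaining weight, each $\gamma_v-1$, and hence each $\Gamma_{jj'}-1$, by $1+o(1)$. The terms it removes from the last sum in (\ref{eq:s}) total at most $w^2$. Thus $D^{-i}$ satisfies the same hypotheses, with estimate $\hat\mu+O(1/n)$ and variance estimate $s^2(1+o(1))$.

\emph{Step 2: Gaussian shape.} We claim that, for $k=O(\sqrt n)$,
\begin{equation}\label{eq:gauss}
a_k(D)=\hat\mu^k\exp\Big(-\frac{k^2s^2}{2\hat\mu^2}+o(1)\Big).
\end{equation}
Starting from $D_0=D$, draw a success $I_{r+1}$ from $D_r$ in proportion to its current weight, and delete it to get $D_{r+1}$. Lemma~\ref{lem:shift} gives
\begin{equation}\label{eq:prod}
a_k(D)=\E\prod_{r<k}\hat\mu(D_r).
\end{equation}
By Lemma~\ref{lem:mono}, $0\le\hat\mu-\hat\mu(D_r)\le rw$. So $\hat\mu^{-k}$ times the product in (\ref{eq:prod}) is bounded above and below by positive constants, and its logarithm is $-\hat\mu^{-1}\sum_{r<k}(\hat\mu-\hat\mu(D_r))+o(1)$. It suffices to prove that, in probability,
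\begin{equation}\label{eq:drift}
\max_{r\le k}\big|\hat\mu-\hat\mu(D_r)-rs^2/\hat\mu\big|=o(n^{-1/2}).
\end{equation}

For a complete $j$ still present in $D_r$, let $X_j(r)=\sum_{q\le r}(\Gamma_{I_qj}-1)$. Deletions do not decrease the remaining weights or the remaining $\Gamma$'s, so the current weight of $j$ satisfies
\begin{equation}\label{eq:lin}
\omega_j^{(r)}\ge\omega_j\big(1+X_j(r)\big).
\end{equation}
The current weights sum to at most one. Summing (\ref{eq:lin}) and using (\ref{eq:row}), the total slack in (\ref{eq:lin}) over all remaining complete $j$ is at most
\[
Y_r=\sum_{q\ne q'\le r}\omega_{I_{q'}}(\Gamma_{I_qI_{q'}}-1).
\]
Let $G_i=\sum_{j\in F}\omega_j(\Gamma_{ij}-1)\in[0,w]$. Summing (\ref{eq:lin}) over the remaining successes only, and using (\ref{eq:row}) again, gives
\begin{equation}\label{eq:G}
\Big|\hat\mu-\hat\mu(D_r)-\sum_{q\le r}G_{I_q}\Big|\le Y_r .
\end{equation}

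The weights of $D_r$ and $D$ differ by at most $2rw$ in total absolute value. So the conditional law of $I_{r+1}$ is within $O(n^{-1/2})$ in total variation of $(\omega_i/\hat\mu)_{i\in S}$. By (\ref{eq:s}), the conditional mean of $G_{I_{r+1}}$ is $s^2/\hat\mu+O(n^{-3/2})$. Its conditional variance is $O(n^{-2})$. Doob's inequality then shows that $\max_{r\le k}|\sum_{q\le r}G_{I_q}-rs^2/\hat\mu|$ is $O(n^{-3/4})$ in probability.

It remains to bound $Y_k$. Put $\xi=e^\eta-1\to0$ and $Q_r=\sum_{q<q'\le r}(\Gamma_{I_qI_{q'}}-1)$. Then $Y_r\le2wQ_r$ and $Q_{r+1}-Q_r=X_{I_{r+1}}(r)$. Note that $\sum_j\omega_jX_j(r)\le rw$ by (\ref{eq:row}). Since current weights exceed the original ones by at most $rw$ in total, the conditional mean of $\min\{X_{I_{r+1}}(r),1\}$ is $O(n^{-1/2})$. Thus
\[
\sum_{r<k}\min\{X_{I_{r+1}}(r),1\}=O(1)\quad\text{in probability}.
\]
Every $X_j(r)$ is at most $k\xi$. Hence $Q_k$ is at most $\max\{1,k\xi\}$ times this sum, which is $o(\sqrt n)$ in probability. So $Y_k=o(n^{-1/2})$ in probability. Together with (\ref{eq:G}), this proves (\ref{eq:drift}) and hence (\ref{eq:gauss}).

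Next we show that, for a success $i$ and $k=O(\sqrt n)$,
\begin{equation}\label{eq:gaussb}
b_k(D^{-i};e_i)=(1-\hat\mu)^k\exp\Big(-\frac{k^2s^2}{2(1-\hat\mu)^2}+o(1)\Big).
\end{equation}
By Step 1 and (\ref{eq:gauss}) with the labels exchanged, the right side describes the probability $\bar a_k$ that all $k$ tokens reach failure leaves in $D^{-i}$. Clearly $\bar a_k\le b_k(D^{-i};e_i)\le b_k(D^{-i})$. We bound $b_k(D^{-i})-\bar a_k$ by splitting on the first lost token.

Let $\beta=1-\hat\mu(D^{-i})$. A token that fails or is lost removes one record from the data. This lowers $m_v$ and $n_v$ together at the nodes that the token passed, so it does not lower the weight of any success. Each token therefore has conditional probability at most $\beta$ of not succeeding, as long as no earlier token has succeeded. Run the deletion process above on the failures of $D^{-i}$, and let $\lambda_r$ be the probability that the next token is lost after $r$ deletions. Then
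\[
b_k(D^{-i})-\bar a_k\le\beta^{k-1}\sum_{r<k}\E\lambda_r .
\]
Summing (\ref{eq:lin}) for this process gives $\lambda_r\le Y_r\le Y_k$, and also $\lambda_r=O(rw)=O(n^{-1/2})$. Bounded convergence gives $\max_{r<k}\E\lambda_r=o(n^{-1/2})$. The difference is thus $o(\beta^k)$, which proves (\ref{eq:gaussb}).

\emph{Step 3: summation.} Fix $\zeta\in\mathbb R$, let $\theta=\hat\mu-\zeta s$, and let $i$ attain the maximum in (\ref{eq:p}). By Steps 1 and 2, uniformly for bounded $t$,
\begin{align*}
a_k(D^{-i})\,\theta^{-k}&=e^{\zeta t-t^2/2+o(1)}&&\text{at } t=ks/\hat\mu,\\
b_k(D^{-i};e_i)\,(1-\theta)^{-k}&=e^{-\zeta t-t^2/2+o(1)}&&\text{at } t=ks/(1-\hat\mu).
\end{align*}
Both sequences are log-concave in $k$ by Lemma~\ref{lem:lc}. Their logarithms decrease by more than $1$ between $t=|\zeta|+1$ and $t=|\zeta|+2$ for large $n$. So they are bounded by $Ce^{-t/2}$ for all $t\ge0$, with $C$ depending only on $\zeta$. Dominated convergence of the Riemann sums gives
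\[
sA_i\to\int_0^\infty e^{\zeta t-t^2/2}dt=\frac{\Phi(\zeta)}{\phi(\zeta)},\qquad
sB_i\to\int_0^\infty e^{-\zeta t-t^2/2}dt=\frac{1-\Phi(\zeta)}{\phi(\zeta)},
\]
where $\Phi$ and $\phi$ are the standard normal distribution function and density. Hence $p(\hat\mu-\zeta s)\to1-\Phi(\zeta)$. Since $p$ is increasing, $L=\hat\mu-z_\alpha s+o(s)$. Exchanging the labels gives the expansion of $U$. \qed

\end{document}
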